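\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{propo}{Proposition}[section]
\newtheorem{teor}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\thepropo}{\arabic{section}.\arabic{propo}}
\renewcommand{\theteor}{\arabic{section}.\arabic{teor}}
\renewcommand{\thecorr}{\arabic{section}.\arabic{corr}}
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Range}{Range}
\newcommand{\Ts}{\mathbb{T}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Linf}{\mathbb{L}_\infty^{m\times m}(\mathbb{T})}
\newcommand{\Sm}{\mathcal{S}_m^+}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
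\newcommand{\nb}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Transport between Gaussian Stationary Processes
by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zorzi proved that optimal transport between multivariate Gaussian stationary
processes, with a filtered quadratic cost, yields a weighted Hellinger
distance between their spectra. This technical note derives his result from
two observations: a filter can be moved from one side of an inner product to
the other, and a process is at distance zero from itself. No optimal coupling
or dual variable has to be found beforehand. The same computation handles
processes and spectral factors, and one regression step extends the closed
formula to arbitrary spectral measures and singular weights. We also give a
self-contained proof that the associated spectral estimator exists and is
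unique.
\end{abstract}

\section{Introduction}
Optimal transport between stationary processes goes back to Gray, Neuhoff and
Shields \cite{GNS}, who related the quadratic cost for scalar Gaussian
processes to their spectral densities; see also \cite{RS}. Zorzi \cite{Z}
treated multivariate Gaussian processes whose difference is filtered before
its variance is measured. His main result, \cite[Propositions 2.1 and 2.2]{Z},
gives the optimal cost in closed form and identifies its square root with a
weighted version of the {\em Hellinger} distance of Ferrante, Pavon and
Ramponi \cite{FPR}. Random fields are considered in \cite{Z2}. For random
vectors the formula is classical \cite{DL,OP,GS,KS}, and its link with the
Hellinger distance appears in \cite{NJG}.

The proof in \cite{Z} takes a Schur complement, parametrizes the
cross-spectrum by a slack variable and an all-pass function, and computes two
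variations of a Lagrangian and of its dual. A second Lagrangian deals with
spectral factors. Fang and Zhu \cite{FZ} obtain the unweighted formula, for a
time-averaged cost, from the vector formula and block Toeplitz asymptotics.
One could also repeat a proof for vectors at each frequency. The short proofs
known to us maximize a trace over contractions \cite{BJL,GW}, certify an
explicit map by convexity \cite{KS}, or rotate the two covariances to a common
correlation matrix \cite{AJ}. The shortest, and the closest to this note, is
an identity of Ansari and R\"uschendorf \cite[eq.~(20)]{AR}. They exhibit
aligned factors of two nonsingular covariance matrices and compare two
quadratic expansions having the same cross term.

Here we work with the optimal value alone. Let $c(\Phi,\Psi)$ be the largest
inner product between processes with spectral densities $\Phi$ and $\Psi$. It
is immediate from the definition that
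\[
c(\Phi,\Phi)=\tr\int_\Ts\Phi,\qquad c(F\Phi F,\Psi)=c(\Phi,F\Psi F)
\]
for every invertible Hermitian filter $F$. These two rules determine $c$, by
the single chain of equalities (\ref{chain}) below. They hold for spectral
factors too, which explains why the two distances coincide. The only matrix
tool is the positive square root, and the only inequality is that a squared
norm is nonnegative.

The second rule is not new. For matrices it is a known invariance of the
quantum fidelity, used by Uhlmann \cite{U}, and making two positive matrices
equal by such a transformation is the idea behind balanced realizations
\cite{Moore}. Our contribution is to read the rule off the definition of the
transport problem and to make it the entire proof. For nonsingular random
vectors without weight, our substitutions compose to the coordinates
underlying \cite[eq.~(20)]{AR}; there the saving is just that no aligned
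factors have to be supplied and checked. In general the chain also absorbs the
weight and, since no inverse appears in it, remains valid for singular
spectra.

Section \ref{sec:transp} proves the main result and then removes the
regularity assumptions from the formula. Section \ref{sec:est} proves the
existence and uniqueness results of \cite{Z} on spectral estimation. Section
\ref{sec:concl} concludes. Statements taken from \cite{Z} keep their original
numbers.

Our notation is mostly that of \cite{Z}. The unit circle is $\Ts$, and
$\int_\Ts$ is the integral for normalized Lebesgue measure. The real symmetric
$n\times n$ matrices form the space $\Qc_n$. We write $\|X\|^2=\tr(X^*X)$ and
$\|X\|_W^2=\tr(X^*WX)$, and $X^{1/2}$ is the positive semidefinite root of
$X\geq0$. The essentially bounded complex $m\times m$ functions on $\Ts$ form
$\Linf$. A {\em filter} is an $F\in\Linf$ with real Fourier coefficients, that
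is, $F(e^{-j\vartheta})=\overline{F(e^{j\vartheta})}$; it need not be causal.
The set $\Sm$ of bounded and coercive spectral densities consists of the
Hermitian filters with $F\geq\varepsilon I$ almost everywhere for some
$\varepsilon>0$. It is closed under inverses, square roots and
$(F,\Phi)\mapsto F\Phi F$. A {\em square spectral factor} of $\Phi$ is any
$W\in\Linf$ with $WW^*=\Phi$.

\section{Transportation distance by a change of variables}\label{sec:transp}
All processes are indexed by $\mathbb Z$, take values in $\mathbb R^m$ and
have zero mean. Let $\Pc(\Phi,\Psi)$ be the set of {\em couplings} of $\Phi$
and $\Psi$. These are the jointly Gaussian, jointly stationary pairs
$(\ub,\vb)$, identified with their laws, in which $\ub$ has spectral density
$\Phi$ and $\vb$ has spectral density $\Psi$. Let
$H(e^{j\vartheta})=\sum_{t\geq0}h_te^{-j\vartheta t}$, where the
$h_t\in\mathbb R^{m\times m}$ are summable, and put $\Omega=H^*H$. Writing
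$F\ub$ for the output of a filter $F$ driven by $\ub$, the problem of \cite{Z}
is
\begin{equation}\label{pb}
d_\Omega(\Phi_\xb,\Phi_\yb)^2=\inf_{(\xb,\yb)\in\Pc(\Phi_\xb,\Phi_\yb)}
\Es\big[\|(H\xb-H\yb)_t\|^2\big].
\end{equation}

{\em Example}. If $H=I$ and $\Phi_\xb=\Phi_\yb$, the infimum is zero and is
attained exactly when $\xb=\yb$. We shall reduce the general problem to this
one.

We need only the usual rules of linear filtering \cite{Roz}. Let
$(\ub,\vb)\in\Pc(\Phi,\Psi)$ and let $F$ be a filter.
\begin{itemize}
\item[(a)] We have $(F\ub,\vb)\in\Pc(F\Phi F^*,\Psi)$ and
$(\ub,F\vb)\in\Pc(\Phi,F\Psi F^*)$. Filters in cascade multiply.
\item[(b)] The inner product $\ip{\ub}{\vb}=\Es[\ub_t^T\vb_t]$ satisfies
\[
\ip{\ub}{\ub}=\tr\int_\Ts\Phi,\qquad \ip{F\ub}{\vb}=\ip{\ub}{F^*\vb}.
\]
\end{itemize}
Both sides of the last equality are the trace of the integral of $F$ against
the cross-spectral measure of $\ub$ and $\vb$.

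\begin{propo}\label{p:formula}
Let $\Omega,\Phi_\xb,\Phi_\yb\in\Sm$ and
$R=(\Phi_\yb^{1/2}\Omega\Phi_\xb\Omega\Phi_\yb^{1/2})^{1/2}$. Then
\begin{equation}\label{formula}
d_\Omega(\Phi_\xb,\Phi_\yb)^2=\tr\int_\Ts(\Omega\Phi_\xb+\Omega\Phi_\yb-2R).
\end{equation}
\end{propo}

\begin{IEEEproof}
Let $c(\Phi,\Psi)$ be the supremum of $\ip{\ub}{\vb}$ over $\Pc(\Phi,\Psi)$.
On $\Pc(\Phi,\Phi)$ we have
$\ip{\ub}{\vb}=\tr\int_\Ts\Phi-\frac12\ip{\ub-\vb}{\ub-\vb}$, so
\begin{equation}\label{diag}
c(\Phi,\Phi)=\tr\int_\Ts\Phi,
\end{equation}
attained exactly when $\ub=\vb$. Next, let $F\in\Sm$. As $(\ub,\vb)$ runs over
$\Pc(\Phi,\Psi)$, the pairs $(F\ub,\vb)$ and $(\ub,F\vb)$ run over all of
$\Pc(F\Phi F,\Psi)$ and $\Pc(\Phi,F\Psi F)$, because $F^{-1}$ is a filter too.
Since $\ip{F\ub}{\vb}=\ip{\ub}{F\vb}$,
\begin{equation}\label{move}
c(F\Phi F,\Psi)=\sup_{\Pc(\Phi,\Psi)}\ip{F\ub}{\vb}=c(\Phi,F\Psi F).
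\end{equation}
The cost in (\ref{pb}) expands to
$\tr\int_\Ts\Omega(\Phi_\xb+\Phi_\yb)-2\ip{\Omega\xb}{\yb}$. Use (\ref{move})
with $F=\Omega$, $\Phi_\yb^{1/2}$ and $R^{1/2}$ in turn, and then
(\ref{diag}):
\begin{equation}\label{chain}
\begin{split}
\sup_{\Pc(\Phi_\xb,\Phi_\yb)}\ip{\Omega\xb}{\yb}
&=c(\Omega\Phi_\xb\Omega,\Phi_\yb)\\
&=c(R^2,I)=c(R,R)=\tr\int_\Ts R.
\end{split}
\end{equation}
This gives (\ref{formula}).
\end{IEEEproof}

The optimal coupling can now be read off. The substitutions made in
(\ref{chain}) compose to the bijection
\[
(\xb,\yb)\mapsto
\big(R^{-1/2}\Phi_\yb^{1/2}\Omega\,\xb,\;R^{1/2}\Phi_\yb^{-1/2}\,\yb\big)
\]
from $\Pc(\Phi_\xb,\Phi_\yb)$ onto $\Pc(R,R)$. A pair is optimal exactly when
the two components of its image agree, that is, when
\begin{equation}\label{map}
\yb=T\xb,\qquad T=\Phi_\yb^{1/2}R^{-1}\Phi_\yb^{1/2}\Omega.
\end{equation}
In particular $T\Phi_\xb T^*=\Phi_\yb$.

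\begin{remark}
Couplings are described in \cite{Z} by probability densities, whereas
(\ref{map}) may be degenerate. Requiring densities does not change the
infimum. Let $\yb'$ be a copy of $\yb$ independent of $\xb$, and let
$0\leq\rho<1$. The coupling $(\xb,\rho T\xb+\sqrt{1-\rho^2}\,\yb')$ is
obtained from $(\xb,\yb')$ by a block triangular filter with bounded inverse.
Its spectrum is therefore coercive, and its finite dimensional laws have
densities. Its cost exceeds (\ref{formula}) by $2(1-\rho)\tr\int_\Ts R$, which
tends to zero as $\rho\to1$.
\end{remark}

\begin{propo}\label{p:hell}
Let $\Omega,\Phi_\xb,\Phi_\yb\in\Sm$, and fix a square spectral factor $W_\xb$
of $\Phi_\xb$. Then
\begin{equation}\label{hell}
d_\Omega(\Phi_\xb,\Phi_\yb)^2=\min_{W_\yb}\int_\Ts\|W_\xb-W_\yb\|_\Omega^2,
\end{equation}
where $W_\yb$ ranges over the square spectral factors of $\Phi_\yb$. The
function $d_\Omega$ is a metric on $\Sm$.
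\end{propo}

\begin{IEEEproof}
Reinterpret $\Pc(\Phi,\Psi)$ as the set of all pairs $(U,V)$ of square
spectral factors of $\Phi$ and $\Psi$. Let filters act by left multiplication,
and put $\ip{U}{V}=\operatorname{Re}\tr\int_\Ts V^*U$. Rules (a) and (b)
plainly hold, and nothing else was used to derive (\ref{formula}) and
(\ref{map}). The cost is now $\int_\Ts\|U-V\|_\Omega^2$. Hence its minimum over
all pairs of factors of $\Phi_\xb$ and $\Phi_\yb$ is the right side of
(\ref{formula}), and $(W_\xb,TW_\xb)$ attains it. This proves (\ref{hell}).

Symmetry of $d_\Omega$ is clear from (\ref{pb}). Since
$(\int_\Ts\|\cdot\|_\Omega^2)^{1/2}$ is a norm, (\ref{hell}) vanishes exactly
when the two spectra share a factor, that is, when they are equal. Given a
third spectrum $\Phi_{\mathbf z}$, choose $W_\yb$ optimal for $W_\xb$ and
$W_{\mathbf z}$ optimal for $W_\yb$. The triangle inequality for the norm then
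gives the one for $d_\Omega$.
\end{IEEEproof}

This completes the proof of the main result of \cite{Z}, under the assumption
$\Omega,\Phi_\xb,\Phi_\yb\in\Sm$ made there. The formula does not need that
assumption.

\begin{propo}\label{p:general}
Let $\xb$ and $\yb$ have arbitrary spectral measures $M_\xb$ and $M_\yb$, and
allow $\Omega=H^*H$ to be singular. Let $\Phi_\xb,\Phi_\yb$ be the densities
of $M_\xb,M_\yb$ with respect to $\mu=\tr(M_\xb+M_\yb)$. Then the infimum in
(\ref{pb}) is attained, and (\ref{formula}) holds with the integral taken with
respect to $\mu$.
\end{propo}

\begin{IEEEproof}
Refer all densities, filters and integrals to the finite symmetric measure
$\mu$; rules (a) and (b) are unchanged. Since $0\leq\Phi_\xb,\Phi_\yb\leq I$,
the functions $\Omega$, $\Phi_\yb^{1/2}$ and $R^{1/2}$ are Hermitian filters.
Invertibility of $F$ served only to write each
$(\wb,\vb)\in\Pc(F\Phi F,\Psi)$ as $(F\ub,\vb)$ with
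$(\ub,\vb)\in\Pc(\Phi,\Psi)$, and likewise in the second component. We do this
by regression instead.

Take a Gaussian stationary $\ub'$ with density $\Phi$, independent of
$(\wb,\vb)$, and put $\wb'=F\ub'$. Write $\ub'=L\wb'+\nb$, where $(L\wb')_t$ is
the entrywise orthogonal projection of $\ub'_t$ onto the closed span of the
entries of all the $\wb'_s$. The operation $L$ is linear and time invariant.
The residual $\nb$ is uncorrelated with $\wb'$, hence independent of it. As
$\wb$ and $\wb'$ have the same law, the same mean square limits define $L\wb$.
Set $\ub=L\wb+\nb$. Since $\nb$ is independent of $(\wb,\vb)$, the pair
$(\ub,\vb)$ is jointly Gaussian and stationary, and $(\ub,\wb)$ has the law of
$(\ub',\wb')$. So $\ub$ has density $\Phi$ and $F\ub=\wb$.

Thus all the suprema in (\ref{chain}) are taken over the same set of real
numbers, and the last one is attained.
\end{IEEEproof}

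The integrand in (\ref{formula}) is homogeneous of degree one in
$(\Phi_\xb,\Phi_\yb)$, so $\mu$ can be replaced by any finite measure
dominating it. In particular, (\ref{formula}) holds as written for all
integrable spectral densities. We do not claim Proposition \ref{p:hell} in
this generality; a singular weight need not separate distinct spectra.

\section{Spectral estimation from indirect measurements}\label{sec:est}
In the application of \cite[Section III]{Z}, a process is observed through a
sensor network $H^{-1}$, where $H$ is rational and $\Omega=H^*H\in\Sm$. The
observations drive a filter bank $G(z)=(zI-A)^{-1}B$, with
$A\in\mathbb R^{n\times n}$ Schur stable and $B\in\mathbb R^{n\times m}$. Given
a prior $\Psi\in\Sm$ and an estimate $\hat\Sigma\in\Qc_n$ of the output
covariance, one solves
\begin{equation}\label{primal}
\min_{\Phi\in\Sm}d_\Omega(\Phi,\Psi)\quad\text{s.t.}\quad
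\int_\Ts G\Phi G^*=\hat\Sigma.
\end{equation}
A solution $\hat\Phi$ gives the estimate $H\hat\Phi H^*$ of the hidden
spectrum. As in \cite{Z}, we assume that some $\tilde\Phi\in\Sm$ meets the
constraint.

For $\Lambda\in\Qc_n$ put $\Omega_\Lambda=\Omega+G^*\Lambda G$. Let $\Lc_+$ be
the open set of those $\Lambda$ for which $\Omega_\Lambda$ is positive definite
at every point of $\Ts$. On $\Lc_+$ define the dual functional
\[
J(\Lambda)=\tr\int_\Ts\Omega\Psi\Omega\,\Omega_\Lambda^{-1}
+\tr(\hat\Sigma\Lambda).
\]
Let $\Gamma(\Phi)=\int_\Ts G\Phi G^*$ for continuous Hermitian filters $\Phi$.
From $\tr(\Lambda\Gamma(\Phi))=\tr\int_\Ts G^*\Lambda G\,\Phi$, and the choice
$\Phi=G^*\Lambda G$, we see that $\Lambda\perp\Range\Gamma$ exactly when
$G^*\Lambda G=0$. Hence $\Lambda\mapsto\Omega_\Lambda$ is injective on
$\Range\Gamma$, and projecting $\Lambda$ onto $\Range\Gamma$ leaves
$\Omega_\Lambda$ unchanged.

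Our tool is a completion of the square. Put $W_\Psi=\Psi^{1/2}$ and
$W_\Lambda=\Omega_\Lambda^{-1}\Omega W_\Psi$. If $\Lambda\in\Lc_+$ and
$W\in\Linf$ satisfies $\int_\Ts GWW^*G^*=\hat\Sigma$, then
\begin{equation}\label{square}
\begin{split}
\int_\Ts\|W-W_\Psi\|_\Omega^2={}&\tr\int_\Ts\Omega\Psi-J(\Lambda)\\
&+\int_\Ts\|W-W_\Lambda\|_{\Omega_\Lambda}^2.
\end{split}
\end{equation}
Indeed, the cross terms agree because $\Omega_\Lambda W_\Lambda=\Omega W_\Psi$.
The other terms match because
$\int_\Ts(\|W\|_{\Omega_\Lambda}^2-\|W\|_\Omega^2)=\tr(\hat\Sigma\Lambda)$ and
$\|W_\Lambda\|_{\Omega_\Lambda}^2=\tr(\Omega\Psi\Omega\,\Omega_\Lambda^{-1})$.

The existence argument below is the compactness argument of \cite{FPR}, with
the behavior at infinity and at the boundary controlled by one estimate.
Identity (\ref{square}) replaces the proof of strict convexity.

\begin{teor}\label{t:dual}
The functional $J$ has exactly one minimizer $\Lambda^\circ$ in
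$\Lc_+\cap\Range\Gamma$.
\end{teor}

\begin{IEEEproof}
Choose $\varepsilon>0$ with $\Omega\Psi\Omega\geq\varepsilon I$ and
$\tilde\Phi\geq\varepsilon I$. Since $\tilde\Phi$ meets the constraint,
\begin{equation}\label{coercive}
\begin{split}
J(\Lambda)+\tr\int_\Ts\tilde\Phi\Omega
&=\tr\int_\Ts(\Omega\Psi\Omega\,\Omega_\Lambda^{-1}+\tilde\Phi\Omega_\Lambda)\\
&\geq\varepsilon\tr\int_\Ts(\Omega_\Lambda^{-1}+\Omega_\Lambda).
\end{split}
\end{equation}
Take a minimizing sequence $\Lambda_k$ in $\Lc_+\cap\Range\Gamma$, a set which
contains $0$. By (\ref{coercive}),
$\int_\Ts\|\Omega_{\Lambda_k}\|\leq\tr\int_\Ts\Omega_{\Lambda_k}$ is bounded.
As $\int_\Ts\|G^*\Lambda G\|$ is a norm on $\Range\Gamma$, we may assume
$\Lambda_k\to\Lambda^\circ\in\Range\Gamma$, with $\Omega_{\Lambda^\circ}\geq0$.
For a unit vector $a\in\mathbb C^m$ we have
$1/(a^*\Omega_{\Lambda_k}a)\leq\tr\Omega_{\Lambda_k}^{-1}$. By (\ref{coercive})
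and Fatou's lemma, $1/(a^*\Omega_{\Lambda^\circ}a)$ is integrable. The smooth
function $a^*\Omega_{\Lambda^\circ}a$ therefore has no zero, since near a zero
$\vartheta_0$ it would be $O(|\vartheta-\vartheta_0|)$. Thus
$\Lambda^\circ\in\Lc_+$, and it is a minimizer by continuity.

By the equality in (\ref{coercive}), $J$ depends on $\Lambda$ only through
$\Omega_\Lambda$. So $\Lambda^\circ$ minimizes $J$ on the whole open set
$\Lc_+$, and the gradient
\[
\hat\Sigma-\int_\Ts GW_{\Lambda^\circ}W_{\Lambda^\circ}^*G^*\in\Qc_n
\]
vanishes. We may then take $W=W_{\Lambda^\circ}$ in (\ref{square}), whose left
side does not depend on $\Lambda$, and obtain
\[
J(\Lambda)-J(\Lambda^\circ)
=\int_\Ts\|W_{\Lambda^\circ}-W_\Lambda\|_{\Omega_\Lambda}^2.
\]
This is zero only if $\Omega_\Lambda=\Omega_{\Lambda^\circ}$, which on
$\Range\Gamma$ means $\Lambda=\Lambda^\circ$.
\end{IEEEproof}

Nothing changes if $\Lc_+$ is defined by positivity almost everywhere: the
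same estimate shows that $J=+\infty$ at the additional points.

\begin{corr}
The only solution of (\ref{primal}) is
\[
\hat\Phi=\Omega_{\Lambda^\circ}^{-1}\,\Omega\Psi\Omega\,
\Omega_{\Lambda^\circ}^{-1}.
\]
\end{corr}

\begin{IEEEproof}
By Proposition \ref{p:hell}, solving (\ref{primal}) amounts to minimizing the
left side of (\ref{square}) over all square spectral factors $W$ of feasible
spectra. We have just seen that
$\hat\Phi=W_{\Lambda^\circ}W_{\Lambda^\circ}^*\in\Sm$ is feasible. With
$\Lambda=\Lambda^\circ$, identity (\ref{square}) shows that
$W_{\Lambda^\circ}$ is the only minimizer.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
Moving filters across an inner product reduces the weighted transport problem
to that of transporting a process onto itself. The same reduction applies to
spectral factors, so a single computation gives both the closed formula and
the Hellinger representation of \cite{Z}. It also shows that the formula
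requires neither coercivity, nor boundedness, nor the existence of spectral
densities.

\end{document}
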